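# Patient Choice and Patient Clustering: How Many Waiting Lists Does a Partition Policy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition policies of Su and Zenios (2005) keep one waiting list per patient type and make one offer per kidney. In practice, dissimilar patients must share a list, and the number of lists required was left open. We determine this number in the large-market version of their model. Patients and kidneys have $d\ge2$ attributes, with bounded densities on compact sets, and rewards are smooth, positive, and nondegenerate. Let $\varepsilon=K(1-\delta)/\delta$, where $\delta$ is the discount factor and $K$ the refusal penalty. With $o(\varepsilon^{-d/(d+2)})$ lists, every partition policy transplants a vanishing fraction of the kidneys, even if it tolerates refusals. With many more than $\varepsilon^{-(d^2+1)/(d+1)^2}$ lists, an incentive compatible partition policy approaches the first best. Neither exponent can be improved: the first is exact for linear rewards, and the second for quadratic mismatch rewards. For a class that includes linear rewards, we also find the welfare loss up to constant factors for every number of lists. The lower bounds follow from uncertainty principles of Fourier analysis.

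*Subject classifications:* kidney allocation: patient choice, clustering; assignment models: lower bounds.

## 1. Introduction

A kidney allocation rule is easier to administer when it treats patients in groups. If patients must accept what they are offered, grouping costs little, because similar patients obtain similar rewards. The right to decline changes this calculation. A candidate at the head of a list expects another offer soon, so even a slight preference for one kidney over another can justify a refusal.

Su and Zenios (2005), hereafter SZ, made this point in the sequential assignment model of Derman et al. (1972). They showed that partition policies, which reserve a fixed domain of kidneys for each patient type, are asymptotically optimal without choice. They then derived a condition under which no offer is declined. In their numerical study, which has a very large number of types, imposing this condition costs almost nothing. Their §7 proposes clustering patients to make the policy practical, warns that differences within a cluster will provoke refusals, and asks how many clusters to use.

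This paper answers that question for smooth rewards and continuously distributed attributes. The difficulty is that every member of a cluster must be nearly indifferent among all the kidneys in its domain. A broad domain therefore requires a narrow cluster. Supply must also meet demand, so the two must have equal mass. Together these requirements limit the size of a list.

The analysis has two parts. The first locates the number of lists at which welfare rises from zero to the first best. For all smooth nondegenerate rewards, it lies between two explicit powers of the impatience parameter $\varepsilon$, and we exhibit rewards that attain each power. The second part considers rewards that depend on the kidney through a patient-specific linear score. Under a standard twist condition, we find the order of the welfare loss for every number of lists. We also show that, for these rewards, forming clusters of the smallest possible diameter requires polynomially more lists than necessary.

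The closest work on clustering does not involve strategic refusals. Wilson (1989) and McAfee (2002) show that a few classes capture much of the value of sorting in one dimension. In $d$ dimensions, the quadratic error from using $m$ classes is of order $m^{-2/d}$ (Graf and Luschgy 2000). Zilberstein et al. (2026) prove near-optimality of organ allocation to large clusters of similar patients, with offers that fail at exogenous rates. A separate literature studies endogenous refusals, with attention to menus, queueing disciplines, and priority rules; see Su and Zenios (2006), Agarwal et al. (2021), Ata et al. (2021), Schummer (2021), and Leshno (2022). We know of no earlier lower bound on the number of clusters needed under patient choice.

Our analytical tools are established ones. We use the oscillatory integral estimate of Hörmander (1973) and the Stein–Tomas restriction theorem (Tomas 1975, Stein 1993). The passage from oscillatory integrals to bounds on thin level sets is developed by Carbery et al. (1999), and our estimate for spheres is a single-scale version of known bounds for spherical maximal functions (Schlag and Sogge 1997). The description of the first-best allocation uses an argument of Minty (1962), as extended by McCann et al. (2012).

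Section 2 formulates the problem. Section 3 gives the bounds on the number of lists, and §4 gives the welfare loss. Implications are discussed in §5, limitations in §6, and conclusions in §7. All proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Basic Model

Fix $d\ge2$. Patient attributes $\theta$ have distribution $\mu$ on a compact set $\Theta\subset\mathbb R^d$. One kidney arrives per period, and its attributes $x$ have distribution $P$ on a compact set $\mathcal X\subset\mathbb R^d$. Unless stated otherwise, both distributions have bounded densities.

A transplant yields the reward $R(\theta,x)$, where $R$ is infinitely differentiable on $\mathbb R^d\times\mathbb R^d$. We assume throughout that
$$R\ge R_{\min}>0\quad\text{and}\quad\nabla_xR\ne0\qquad\text{on }\Theta\times\mathcal X.$$
The reward is *nondegenerate* if the matrix $D^2_{\theta x}R$ of mixed derivatives is invertible on $\Theta\times\mathcal X$.

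As in the optimization problems of SZ, we work directly with a large balanced market and measure welfare per kidney. The first-best welfare is
$$W^*=\max\Big\{\int R\,d\gamma:\ \gamma\text{ has marginals }\mu\text{ and }P\Big\}.$$

Each kidney is offered once, to the head of one list. A candidate who declines moves to position $K\ge1$, and the kidney is discarded. Candidates discount by $\delta\in(0,1)$ per period, while the planner does not discount. Put
$$\varepsilon=K(1-\delta)/\delta,$$
and assume $\varepsilon\le1$. With no penalty ($K=1$), a 5% annual discount rate, and 10,000 kidneys a year, as in SZ, $\varepsilon$ is about $5\times10^{-6}$.

We write $|\nu|$ for the mass of a measure $\nu$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\Theta,\mathcal X,\mu,P,R)$.

### 2.2. Partition Policies with Clusters

A *list* is a pair of measures $(\mu_i,P_i)$. The *cluster* $\mu_i$ describes the patients served by the list. The *domain* $P_i$ describes the kidneys routed to it, and has mass $\pi_i>0$. A *partition policy* is a finite family of lists with $\sum_i\mu_i\le\mu$ and $\sum_iP_i\le P$ that satisfies the supply constraint (2) below. Using measures permits randomized routing.

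A candidate who declines is next offered the $K$th subsequent kidney routed to her list. The expected discount until that offer is
$$\beta_i=\Big(\frac{\delta\pi_i}{1-\delta+\delta\pi_i}\Big)^K,\qquad\text{so that}\qquad 1+\frac{\varepsilon}{\pi_i}\le\frac1{\beta_i}\le e^{\varepsilon/\pi_i}.$$
Her continuation value is the unique solution of
$$r_i(\theta)=\frac{\beta_i}{\pi_i}\int\max\{R(\theta,x),r_i(\theta)\}\,P_i(dx).\tag{1}$$
She accepts when $R(\theta,x)\ge r_i(\theta)$. Let $a_i(\theta)>0$ be the $P_i$-mass of the kidneys she accepts. She uses $\pi_i/a_i(\theta)$ offers on average, so the supply constraint is
$$\int\frac{\mu_i(d\theta)}{a_i(\theta)}\le1.\tag{2}$$
In particular, $|\mu_i|\le\pi_i$. The transplants performed by list $i$ are described by
$$\gamma_i(d\theta,dx)=\frac{\mathbf 1\{R(\theta,x)\ge r_i(\theta)\}}{a_i(\theta)}\,\mu_i(d\theta)P_i(dx).\tag{3}$$
The first marginal of $\gamma_i$ is $\mu_i$, and by (2) the second is at most $P_i$. Welfare is $\sum_i\int R\,d\gamma_i$.

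A list is *incentive compatible* if its members accept all offers. Equivalently, almost every member satisfies condition (9) of SZ:
$$\operatorname*{ess\,inf}_{P_i}R(\theta,\cdot)\ \ge\ \frac{\beta_i}{\pi_i}\int R(\theta,x)\,P_i(dx).\tag{4}$$

Let $W(m)$ be the supremum of welfare over partition policies with at most $m$ lists. Let $W^{IC}(m)$ be the supremum when all lists must be incentive compatible. Then $W^{IC}(m)\le W(m)\le W^*$. Our impossibility results apply to $W$, and our constructions apply to $W^{IC}$.

## 3. The Number of Lists

Define
$$e_-=\frac d{d+2},\qquad e_+=\frac{d^2+1}{(d+1)^2}.$$
These satisfy $1/2\le e_-<e_+<1$. Limits below are taken along arbitrary sequences of $(m,\delta,K)$ with $\varepsilon\le1$.

**Theorem 1.**

(a) *If $R$ is nondegenerate, then*
$$W(m)\le C\,(m\varepsilon^{e_-})^{(d+2)/(d+3)}.\tag{5}$$

(b) *For every reward in §2.1, $W^{IC}(m)\to W^*$ as $m\varepsilon^{e_+}\to\infty$.*

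Because $R\ge R_{\min}$, part (a) also bounds the fraction of kidneys transplanted.

The gap between the exponents cannot be closed, since the true exponent depends on the shape of patients' indifference surfaces.

**Definition 1.** Let $F(\theta,t)$ be smooth with $\partial_tF>0$. A reward of the form $F(\theta,\theta\cdot x)$ is an *index reward*. A reward of the form $F(\theta,-|\theta-x|^2)$ is an *ideal-point reward*.

The assumption $\nabla_xR\neq0$ means that $0\notin\Theta$ in the first case and $\Theta\cap\mathcal X=\emptyset$ in the second. The examples $\theta\cdot x$ and $\text{const}-|\theta-x|^2$ are both nondegenerate.

**Theorem 2.**

(a) *For an index reward, (5) holds, and $W^{IC}(m)\to W^*$ as $m\varepsilon^{e_-}\to\infty$. Here $\mu$ need not have a density, provided $\theta/|\theta|$ has a bounded density on the unit sphere.*

(b) *For an ideal-point reward,*
$$W(m)\le C\,(m\varepsilon^{e_+})^{(d+1)/(d+2)}.$$

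The idea behind the exponents is as follows. On an incentive compatible list of mass $\pi$, each member's reward typically lies within $h\approx\varepsilon/\pi$ of her minimum. Oscillations of the reward at frequency $1/h$ therefore do not cancel when integrated over the domain. An $L^2$ estimate limits the number of patients for whom this can happen:
$$(\text{mass of cluster})\times(\text{mass of domain})\le Ch^d.$$
Equal masses give $\pi^2\le C(\varepsilon/\pi)^d$, or $\pi\le C\varepsilon^{e_-}$.

With ideal-point rewards, two patients can have parallel indifference surfaces at one kidney and still disagree about nearby kidneys, because the surfaces have different curvature. The Stein–Tomas theorem captures this additional disagreement and yields $e_+$.

## 4. The Welfare Loss

We next ask how quickly the first best is approached. The following condition is standard in optimal transport.

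**Definition 2.** A nondegenerate reward is *twisted* if $\theta\mapsto\nabla_xR(\theta,x)$ is injective on $\Theta$ for each $x\in\mathcal X$, and $x\mapsto\nabla_\theta R(\theta,x)$ is injective on $\mathcal X$ for each $\theta\in\Theta$.

The reward $\theta\cdot x$, which is the multidimensional form of the reward in Derman et al. (1972), is twisted.

**Theorem 3.** *Let $R$ be a twisted index reward, and put*
$$\Lambda=m^{-1/d}+(\varepsilon m^2)^{-1/(d-1)}+(\varepsilon^dm^{d+2})^{-1}.$$
*For all $m\ge1$ and all $\delta,K$ with $\varepsilon\le1$,*
$$c\min\{1,\Lambda^2\}\le W^*-W(m)\le W^*-W^{IC}(m)\le C\min\{1,\Lambda^2\}.$$

The bounds match for every such instance. In particular, tolerating refusals reduces the loss by at most a constant factor.

Each term of $\Lambda$ has its own source. The first is ordinary quantization error. The second arises because a domain must be thin in the direction of increasing reward, and hence wide in other directions. The third arises because a cluster must consist of patients with nearly the same direction $\theta/|\theta|$, and hence must span a range of magnitudes $|\theta|$.

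### Illustrative Example

Let $\mu$ and $P$ be uniform on $[3,4]^3$ and $[1,2]^3$, and let $R=\theta\cdot x$. Theorem 3 gives four regimes.

| Number of lists | Order of the welfare loss |
|---|---|
| $m\le\varepsilon^{-3/5}$ | $1$ |
| $\varepsilon^{-3/5}\le m\le\varepsilon^{-5/8}$ | $\varepsilon^{-6}m^{-10}$ |
| $\varepsilon^{-5/8}\le m\le\varepsilon^{-3/4}$ | $\varepsilon^{-1}m^{-2}$ |
| $m\ge\varepsilon^{-3/4}$ | $m^{-2/3}$ |

Now replace the reward by $28-|\theta-x|^2$. The first-best allocation is unchanged. However, if $m$ grows like $\varepsilon^{-s}$ with $3/5<s<5/8$, optimal welfare tends to the first best under the old reward and to zero under the new one.

## 5. Implications for Clustering

SZ suggest grouping patients with similar risk profiles. The smallest diameter with which $m$ clusters can cover the population is of order $m^{-1/d}$. Such clusters are inefficient under patient choice.

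**Proposition 1.** *For an index reward, a partition policy with $m$ lists whose clusters have diameter at most $L$ has welfare at most*
$$Cm\varepsilon+C(L\varepsilon^dm^{d+2})^{1/(d+3)}.$$

Suppose that $m$ grows like $\varepsilon^{-s}$ with
$$\frac{d^2}{d^2+2d}<s<\frac{d^2}{d^2+2d-1}.$$
Then clusters of diameter $O(m^{-1/d})$ yield vanishing welfare, however their domains are chosen. By Theorem 2(a), the same number of well-chosen clusters approaches the first best. The successful clusters are elongated: their members make nearly the same trade-offs among kidney attributes, but differ more in how much they benefit.

The results also quantify the cost of donor–recipient interactions in proportional hazards models. Let a patient have covariates $y\in\mathbb R^k$, $k\ge1$, with a bounded density on a compact set. Suppose that the log relative risk is
$$-\Big(\phi(y)+x_0+\sum_{j=1}^ky_jx_j\Big),$$
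with $\phi$ smooth. The probability of graft survival to a fixed date is then an index reward with $\theta=(1,y)$ and $d=k+1$. By Theorem 2(a), the critical number of lists is of order $\varepsilon^{-(k+1)/(k+3)}$. Every additional interaction raises the exponent.

Finally, penalties are a weak substitute for lists. Because $\varepsilon$ is proportional to $K$, a bounded number of lists can retain positive welfare in Theorem 1(a) only if $K$ is at least of order $1/(1-\delta)$.

## 6. Extensions and Limitations

The constructions do not use the density assumptions, so they also apply to discrete patient and kidney distributions. The lower bounds do use them, and do not apply directly to the tissue-matching experiment of SZ.

The lower bounds concern the policy class of SZ: domains are fixed over time, and each kidney is offered once, to the head of a list. They do not cover time-varying domains or repeated offers. We have also taken the large-market formulation as given, so the losses above exclude fluctuations in supply. The constants depend on the instance, and the theorems give orders of growth rather than numerical recommendations.

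## 7. Concluding Remarks

Without choice, any growing number of clusters approaches the first best. With choice, a partition policy for smooth nondegenerate rewards needs a number that grows polynomially in $1/\varepsilon$. The smallest possible exponent is $d/(d+2)$ and the largest is $(d^2+1)/(d+1)^2$. Both tend to one as attributes are added. A second-best policy can therefore recover nearly all the losses from choice, but only by classifying patients very finely.

## Appendix. Main Proofs

### Proof of the Welfare Bounds in Theorems 1 and 2 and Proposition 1

**Preliminaries.** Let $\sigma$ be surface measure on the unit sphere of $\mathbb R^d$. A hat denotes the Fourier transform, with normalizing constants absorbed into $C$. Besides Plancherel's theorem, we use three results, all found in Stein (1993, Chapters VIII and IX).

*Hörmander's theorem.* Let $\chi$ be smooth and compactly supported, with $D^2_{\theta x}R$ invertible on its support. The operator
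$$T_\lambda f(\theta)=\int e^{i\lambda R(\theta,x)}\chi(\theta,x)f(x)\,dx$$
satisfies $\|T_\lambda f\|_2\le C|\lambda|^{-d/2}\|f\|_2$ for all real $\lambda\neq0$.

*Stein–Tomas theorem.* With $q=2(d+1)/(d-1)$, the function $\theta\mapsto\int e^{i\omega\cdot\theta}\varphi(\omega)\,\sigma(d\omega)$ has $L^q(\mathbb R^d)$ norm at most $C\|\varphi\|_{L^2(\sigma)}$.

*Decay of $\hat\sigma$.* As a function of the radius $s$, $\hat\sigma$ and each of its derivatives is $O((1+s)^{-(d-1)/2})$.

We treat three cases together by defining a *score* $\Phi(\theta,x)$:

- (i) $\Phi=R$ for nondegenerate rewards;
- (ii) $\Phi=\theta\cdot x/|\theta|$ for index rewards;
- (iii) $\Phi=-|\theta-x|$ for ideal-point rewards.

In each case $R(\theta,\cdot)$ is an increasing function of $\Phi(\theta,\cdot)$, with derivative bounded below uniformly over the relevant compact range.

**Acceptance Sets Are Thin.**

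**Lemma 1.** *Suppose $\pi_i\ge\varepsilon$. For each $\theta\in\Theta$ there is $t(\theta)\in\Phi(\theta,\mathcal X)$ such that, on list $i$, patient $\theta$ accepts exactly the kidneys with $\Phi\ge t(\theta)$, and*
$$\int(\Phi(\theta,x)-t(\theta))^+P_i(dx)\le C_0\varepsilon.$$

**Proof.** Equation (1) implies $r_i(\theta)\le\max_{\Theta\times\mathcal X}R$ and
$$\int(R-r_i(\theta))^+dP_i=\pi_i(\beta_i^{-1}-1)\,r_i(\theta)\le2\varepsilon\, r_i(\theta),$$
because $e^s-1\le2s$ on $[0,1]$. Let $t(\theta)$ be the least score of an acceptable kidney in $\mathcal X$. On acceptable kidneys, $R-r_i(\theta)\ge c(\Phi-t(\theta))$, and the claim follows. □

**An Uncertainty Principle.** Put $g=(d^2+1)/(d+1)$.

**Lemma 2.** *Suppose $\pi_i\ge\varepsilon$. For $a>0$, let $D=\{\theta\in\Theta:a_i(\theta)\ge a\}$. In the three cases, respectively,*

(i) $\operatorname{vol}(D)\le C\pi_i\varepsilon^da^{-d-2}$;

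(ii) $\sigma(\{\theta/|\theta|:\theta\in D\})\le C\pi_i\varepsilon^da^{-d-2}$;

(iii) $\operatorname{vol}(D)\le C(\pi_i\varepsilon^ga^{-g-2})^{(d+1)/(d-1)}$.

**Proof.** We may assume $a\le\pi_i$, since otherwise $D$ is empty. Let $f$ be the density of $P_i$. Since $P_i\le P$, we have $\|f\|_2^2\le C\pi_i$.

*Step 1: A test function.* There is a smooth compactly supported $\psi$ such that
$$\psi(s)\ge\mathbf 1_{[0,1]}(s)-s^+/2,\qquad\int s^j\psi(s)\,ds=0\quad(0\le j\le d).$$
To construct it, take a smooth compactly supported $\psi_0\ge\mathbf 1_{[0,1]}$, with moments $M_j$. Take smooth $\chi_0,\dots,\chi_d$ supported in $[1,2]$ with $\int s^j\chi_l(s)\,ds=\mathbf 1\{j=l\}$ for $0\le j,l\le d$. Set
$$\psi(s)=\psi_0(s)-\sum_{l=0}^dM_lA^{-l-1}\chi_l(s/A).$$
The required moments vanish. For large $A$, the subtracted sum is supported in $[1,\infty)$ and has absolute value at most $1/2$, which gives the inequality. Note that $\hat\psi$ decays rapidly at infinity and is $O(|\xi|^{d+1})$ at zero.

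Put $h=2C_0\varepsilon/a$, and let $\theta\in D$. By Lemma 1 and Markov's inequality, $P_i(0\le\Phi-t(\theta)\le h)\ge a/2$. Therefore
$$\int\psi\Big(\frac{\Phi(\theta,x)-t(\theta)}h\Big)f(x)\,dx\ \ge\ \frac a2-\frac{C_0\varepsilon}{2h}=\frac a4.\tag{6}$$

*Step 2: Case (i).* In Hörmander's theorem, choose $\chi=1$ on $\Theta\times\mathcal X$. Fourier inversion of $\psi$ in (6) gives
$$a\le C\int|\hat\psi(\xi)|\,|T_{\xi/h}f(\theta)|\,d\xi\qquad(\theta\in D).$$
The threshold $t(\theta)$ has disappeared, since it contributes only a factor of modulus one. Taking $L^2(D)$ norms and using Minkowski's inequality,
$$a\operatorname{vol}(D)^{1/2}\le Ch^{d/2}\|f\|_2\int|\hat\psi(\xi)||\xi|^{-d/2}d\xi\le Ch^{d/2}\pi_i^{1/2}.$$
This proves (i).

*Step 3: Case (ii).* Let $\omega=\theta/|\theta|$ with $\theta\in D$. Fourier inversion in (6) gives $a\le C\int|\hat\psi(\xi)||\hat f(\xi\omega/h)|\,d\xi$. Since $\int|\hat\psi(\xi)|^2|\xi|^{1-d}d\xi<\infty$, the Cauchy–Schwarz inequality yields
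$$a^2\le Ch^d\int_{\mathbb R}|\hat f(\lambda\omega)|^2|\lambda|^{d-1}d\lambda.$$
Integrate over these directions $\omega$. By polar coordinates and Plancherel's theorem, the right side integrates to at most $Ch^d\pi_i$. This proves (ii).

*Step 4: Case (iii).* We must show that
$$a^2\operatorname{vol}(D)^{2/q}\le Ch^g\pi_i.\tag{7}$$
Because $a^2\le\pi_i$ and $D$ is bounded, we may assume that $h$ is below a small constant.

Let $\tau=-t(\theta)$, which lies in a fixed compact subinterval of $(0,\infty)$. The left side of (6) is $(k_\tau*f)(\theta)$, where $k_\tau(y)=\psi((\tau-|y|)/h)$. This kernel is supported in a shell of thickness $O(h)$, bounded away from the origin. Its transform at radius $\lambda$ is
$$\hat k_\tau(\lambda)=\int\psi\Big(\frac{\tau-s}h\Big)s^{d-1}\hat\sigma(s\lambda)\,ds.$$
On the shell, the $d$th derivative of $s\mapsto s^{d-1}\hat\sigma(s\lambda)$ is $O((1+\lambda)^{(d+1)/2})$. The vanishing moments allow us to subtract the Taylor polynomial of degree $d-1$ at $\tau$. Hence, for $\lambda\le1/h$,
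$$|\hat k_\tau(\lambda)|\le Ch^{d+1}(1+\lambda)^{(d+1)/2}\le Ch^{(d+1)/2}.$$
The Laplacian of $k_\tau$ is radial, is $O(h^{-2})$, and is supported in the same shell. Hence $\lambda^2|\hat k_\tau(\lambda)|\le Ch^{-1}\lambda^{-(d-1)/2}$. Together, these bounds show that, uniformly in $\tau$,
$$|\hat k_\tau(\lambda)|\le C\kappa(\lambda),\qquad\kappa(\lambda)=h^{(d+1)/2}(1+h\lambda)^{-(d+3)/2}.$$

Let $E_\lambda(\theta)=\int e^{i\lambda\omega\cdot\theta}\hat f(\lambda\omega)\,\sigma(d\omega)$. Fourier inversion and (6) give
$$a\le C\int_0^\infty\kappa(\lambda)\lambda^{d-1}|E_\lambda(\theta)|\,d\lambda\qquad(\theta\in D).$$
By the Stein–Tomas theorem and rescaling, $\|E_\lambda\|_q\le C\lambda^{-d/q}\|\hat f(\lambda\,\cdot)\|_{L^2(\sigma)}$. Take $L^q(D)$ norms, then apply the Minkowski and Cauchy–Schwarz inequalities and Plancherel's theorem. This gives
$$a^2\operatorname{vol}(D)^{2/q}\le C\|f\|_2^2\int_0^\infty\kappa(\lambda)^2\lambda^{d-1-2d/q}\,d\lambda\le C\pi_i\,h^{d+1-2d/(d+1)},$$
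where we used $d-2d/q=2d/(d+1)$. The last exponent equals $g$, which proves (7). □

**Summing over Lists.** By (2), $\mu_i(\Theta\setminus D)\le a$. Thus
$$|\mu_i|\le a+\mu_i(D).\tag{8}$$
Choose $a=(\pi_i\varepsilon^d)^{1/(d+3)}$ in cases (i) and (ii), and $a=(\pi_i\varepsilon^g)^{1/(d+2)}$ in case (iii).

If $\pi_i\ge\varepsilon$, Lemma 2 and the density assumptions give $|\mu_i|\le Ca$. In case (ii), only the density of $\theta/|\theta|$ is used. In case (iii), we use $d-g=(d-1)/(d+1)$. If $\pi_i<\varepsilon$, then $|\mu_i|\le\pi_i\le a$ directly.

Since $\sum_i\pi_i\le1$, concavity bounds $\sum_i|\mu_i|$ by $C(m^{d+2}\varepsilon^d)^{1/(d+3)}$ in the first two cases and by $C(m^{d+1}\varepsilon^g)^{1/(d+2)}$ in the third. Rewards are bounded, so this proves Theorem 1(a), Theorem 2(b), and the first claim of Theorem 2(a).

For Proposition 1, let $U\subset\Theta$ have diameter $O(L)$. The radii $|\theta|$ of its points lie in an interval of length $O(L)$. When $\pi_i\ge\varepsilon$, polar coordinates and Lemma 2(ii) therefore give
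$$\mu(U\cap D)\le CL\pi_i\varepsilon^da^{-d-2}.\tag{9}$$
Use this in (8) with $a=(L\pi_i\varepsilon^d)^{1/(d+3)}$, and sum as before. Lists with $\pi_i<\varepsilon$ serve a total mass of at most $m\varepsilon$. □

### Proof of the Convergence Claims in Theorems 1 and 2

**Constructing One List.** The *oscillation* of a function on a set is its supremum minus its infimum there. Suppose that $|\mu_i|=\pi_i$, and that every member's reward has oscillation at most
$$R_{\min}\,\varepsilon/\pi_i\tag{10}$$
on a set carrying $P_i$. Her mean reward is then at most $1+\varepsilon/\pi_i$ times her least reward. Consequently (4) and (2) hold.

The next two lemmas concern measures $\nu$ on $\Theta$ and $Q$ on $\mathcal X$ with the same mass $\rho>0$. In the *general case*, put
$$\eta(N)=N^{-2d/(d^2+1)},\qquad N_0(\rho)=(\rho/\varepsilon)^{e_+}.$$
In the *index case*, $R$ is an index reward and each measure is carried by a set of diameter at most $L\le1$. We then put
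$$\eta(N)=\frac LN+\frac{L^{(2d-1)/d}}{N^{2/d}},\qquad N_0(\rho)=\Big(\frac{\rho L}\varepsilon\Big)^{1/2}+\Big(\frac{\rho^dL^{2d-1}}{\varepsilon^d}\Big)^{1/(d+2)}.$$

**Lemma 3.** *In either case, for each $N\ge1$ there are sets $U\subset\Theta$ and $V\subset\mathcal X$ with $\nu(U),Q(V)\ge c_1\rho/N$ such that, for every $\theta\in U$, the oscillation of $R(\theta,\cdot)$ on $V$ is at most $C\eta(N)$.*

**Proof.** *General case.* Put
$$h=\eta(N),\quad w=h^{(d-1)/(2d)},\quad b=h^{(d+1)/(2d)},\quad\ell=h^{1/d}.$$
Then $h\le w\le1$, $b\le\ell\le1$, and
$$bw=\ell w^2=h,\qquad w^{-d}(w/h)=\ell^{-d}(\ell/b)^{d-1}=N.$$

Divide $\mathcal X$ into $O(w^{-d})$ pieces of diameter at most $w$. Let $V_0$ be the heaviest under $Q$, and fix $x_0\in V_0$. Define
$$f_\theta(x)=R(\theta,x)/|\nabla_xR(\theta,x_0)|.$$
The gradient and Hessian of $f_\theta$ are Lipschitz in $\theta\in\Theta$, uniformly over the convex hull of $\mathcal X$.

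Divide $\Theta$ into $O(\ell^{-d})$ pieces of diameter at most $\ell$. On each piece, the unit vectors $\nabla f_\theta(x_0)$ form a subset of the sphere with diameter $O(\ell)$. Subdivide each piece into $O((\ell/b)^{d-1})$ parts on which these vectors differ by at most $b$. Let $U$ be the heaviest part under $\nu$, and fix $\theta_0\in U$.

The oscillation of $f_{\theta_0}$ on $V_0$ is $O(w)$. Divide $V_0$ into $O(w/h)$ layers on which it is at most $h$, and let $V$ be the heaviest layer. Both $U$ and $V$ have the required mass.

For $\theta\in U$, the function $f_\theta-f_{\theta_0}$ has gradient of norm at most $b$ at $x_0$, and Hessian $O(\ell)$. By Taylor's theorem, its oscillation on $V_0$ is $O(bw+\ell w^2)=O(h)$. Hence $f_\theta$, and therefore $R(\theta,\cdot)$, has oscillation $O(h)$ on $V$.

*Index case.* Put
$$h=\max\{L/N,\ L^{(2d-1)/d}N^{-2/d}\},\quad b=LN^{-1/(d-1)},\quad w=L\big(L/(Nh)\big)^{1/(d-1)}.$$
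All three are at most $L$. Also $bw\le h$, because $h^d\ge L^{2d-1}N^{-2}$.

Divide the directions $\theta/|\theta|$ of the patients in $\nu$ into $O((L/b)^{d-1})=O(N)$ classes of diameter at most $b$. Let $U$ consist of the patients in the heaviest class, and let $\omega_0$ be one of their directions.

Cover the set carrying $Q$ by boxes with side $h$ along $\omega_0$ and side $w$ in the perpendicular directions. This takes $O((L/h)(L/w)^{d-1})=O(N)$ boxes. Let $V$ be the part of $\mathcal X$ in the heaviest box. For $\theta\in U$, the oscillation of $\theta\cdot x/|\theta|$ on $V$ is at most $h+Cb(h+w)=O(h)$. The same order holds for $R(\theta,\cdot)$. □

**Placing Every Kidney.**

**Lemma 4.** *In either case, $(\nu,Q)$ is a sum of at most $1+CN_0(\rho)$ incentive compatible lists, each with cluster and domain of equal mass.*

**Proof.** Fix a large constant $A\ge1$. We remove lists successively. When the remaining measures have mass $\rho'>0$, set $N=AN_0(\rho')$. Substitution in the definitions gives
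$$\rho'\eta(N)/N\le2\varepsilon/A.\tag{11}$$

If $N>1$, apply Lemma 3 to the remaining measures. Remove submeasures of mass $c_1\rho'/N$ carried by $U$ and $V$. For large $A$, inequality (11) shows that this list meets the oscillation bound (10).

If $N\le1$, put everything that remains on one list. The oscillation is $O(\eta(1))$. Since $\eta(N)/N$ is decreasing, (11) gives $\rho'\eta(1)\le2\varepsilon/A$, so (10) is again met.

To count the steps with $N>1$, let $\rho_j=2^{-j}\rho$. While $\rho'\in(\rho_j/2,\rho_j]$, each step removes mass at least $c_1\rho_j/(2AN_0(\rho_j))$. If any such step occurs, then $AN_0(\rho_j)>1$, so there are $O(N_0(\rho_j))$ of them. Finally, $N_0(\rho_j)\le2^{-j/2}N_0(\rho)$. Summing over $j$ shows that the procedure terminates with the stated number of lists. □

**Approximating the First Best.** Let $\gamma^*$ attain $W^*$, and fix $L\in(0,1]$. Write $\gamma^*$ as a sum of $M$ measures, called *blocks*, each carried by a set of diameter at most $L$. Apply Lemma 4 to the two marginals of each block. The resulting policy transplants every kidney and preserves both marginals within each block.

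If $(\theta_0,x_0)$ lies in a block, then
$$R(\theta,x)=R(\theta,x_0)+R(\theta_0,x)-R(\theta_0,x_0)+O(L^2)$$
for every patient $\theta$ and kidney $x$ of that block. The integrals of the first three terms depend only on the marginals. Welfare is therefore at least $W^*-CL^2$.

In the general case, the policy has at most $CM\varepsilon^{-e_+}$ lists. In the index case, the block masses sum to one, so concavity bounds the number of lists by
$$M+C(ML/\varepsilon)^{1/2}+C(M^2L^{2d-1}/\varepsilon^d)^{1/(d+2)}.\tag{12}$$
This is at most $CM\varepsilon^{-e_-}$. A grid gives $M=O(L^{-2d})$, independently of $\varepsilon$. Since $L$ is arbitrary, Theorem 1(b) and the remaining claim of Theorem 2(a) follow. □

### Proof of Theorem 3

**Preliminaries.** Kantorovich duality (Villani 2009, Theorem 5.10) provides functions $u,v$ such that $W^*=\int u\,d\mu+\int v\,dP$ and
$$u(\theta)=\max_{x\in\mathcal X}\{R(\theta,x)-v(x)\},\qquad v(x)=\max_{\theta\in\Theta}\{R(\theta,x)-u(\theta)\}.$$
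These formulas extend $u$ and $v$ to $\mathbb R^d$. Put $G(\theta,x)=u(\theta)+v(x)-R(\theta,x)$. Then $G\ge0$ whenever $\theta\in\Theta$ or $x\in\mathcal X$, and $G=0$ on the support of $\gamma^*$. Normalize so that $\min_{\mathcal X}v=0$. It follows that $u\ge R_{\min}$ on $\Theta$.

**Upper Bound on the Loss.** We first show that $O(L^{-d})$ blocks suffice, following Minty (1962) and McCann et al. (2012).

Cover $\Theta\times\mathcal X$ by finitely many products of balls such that, on each, $D^2_{\theta x}R$ is within $1/(2\|H^{-1}\|)$ of a fixed invertible matrix $H$. Take two points $(\theta,x)$ and $(\theta',x')$ of the support of $\gamma^*$ in one such product. The properties of $G$ imply
$$R(\theta,x)+R(\theta',x')-R(\theta,x')-R(\theta',x)\ge0.$$
The left side is $(\theta-\theta')\cdot\bar H(x-x')$, where $\bar H$ is an average of $D^2_{\theta x}R$ over points of that product. With $p=\theta-\theta'$ and $p'=H(x-x')$, we obtain $p\cdot p'\ge-|p||p'|/2$. Hence
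$$|p+p'|^2\ge(|p|^2+|p'|^2)/2.$$
Thus the $d$-dimensional vector $\theta+Hx$ determines both coordinates in a Lipschitz manner. A grid of mesh $cL$ for this vector gives $M=O(L^{-d})$ blocks of diameter at most $L$.

By (12), a loss of at most $CL^2$ is achieved with at most
$$C\big[L^{-d}+(\varepsilon L^{d-1})^{-1/2}+(\varepsilon^dL)^{-1/(d+2)}\big]$$
incentive compatible lists. This number is at most $m$ when $L=A\Lambda$ and $A$ is a sufficiently large constant. If $A\Lambda>1$, use instead the trivial bound $W^*$ on the loss.

**Efficient Transplants Are Localized.**

**Lemma 5.** *There are sets $\Theta_0\subset\Theta$ and $\mathcal X_0\subset\mathcal X$, with $\mu(\Theta_0),P(\mathcal X_0)\ge0.9$, such that the following holds for all $L\in(0,1]$. For $x\in\mathcal X_0$, the set $\{\theta\in\Theta:G(\theta,x)\le L^2\}$ has diameter at most $CL$. For $\theta\in\Theta_0$, so does $\{x\in\mathcal X:G(\theta,x)\le L^2\}$.*

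**Proof.** On any ball, $v$ plus a suitable multiple of $|x|^2$ is convex. Alexandrov's theorem states that a convex function has a second-order Taylor expansion almost everywhere (Villani 2009, Chapter 14). Since $P$ has a density and $v$ is locally bounded, there are a constant $C$ and a set $\mathcal X_0$ with $P(\mathcal X_0)\ge0.9$ on which
$$v(x+y)\le v(x)+\nabla v(x)\cdot y+C|y|^2\qquad(|y|\le1).$$
For $x\in\mathcal X_0$, $\theta\in\Theta$, and $|y|\le1$, it follows that
$$0\le G(\theta,x+y)\le G(\theta,x)+(\nabla v(x)-\nabla_xR(\theta,x))\cdot y+C|y|^2.$$
If $G(\theta,x)\le L^2$, minimizing over $|y|=L$ gives $|\nabla v(x)-\nabla_xR(\theta,x)|\le CL$.

We also have $|\nabla_xR(\theta,x)-\nabla_xR(\theta',x)|\ge c|\theta-\theta'|$ on $\Theta\times\mathcal X$. Otherwise, compactness would give a convergent sequence along which the ratio tends to zero. Distinct limits of $\theta$ and $\theta'$ would contradict injectivity, and equal limits would contradict nondegeneracy. This proves the first claim, and the second is symmetric. □

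**Lower Bound on the Loss.** Consider a policy with at most $m$ lists and loss $\Delta$. Let $\gamma=\sum_i\gamma_i$ and $S=|\gamma|$. The marginals of $\gamma$ are at most $\mu$ and $P$, so
$$\Delta\ge\int G\,d\gamma+R_{\min}(1-S).\tag{13}$$
We may assume $\Delta\le\min\{1,R_{\min}\}/10$, since otherwise there is nothing to prove. Then $S\ge0.9$. Fix any $L\in(0,1]$ with $L^2\ge10\Delta$.

Call a pair $(\theta,x)$ *good for list $i$* if $\theta$ accepts $x$ on that list and
$$\theta\in\Theta_0,\qquad x\in\mathcal X_0,\qquad G(\theta,x)\le L^2,\qquad a_i(\theta)\ge\pi_i/2.$$
Each of these four conditions excludes transplants of total mass at most $0.1$. For the third, this follows from (13). For the fourth, (2) gives
$$\sum_i\int\Big(\frac{\pi_i}{a_i}-1\Big)d\mu_i\le1-S\le0.1,$$
and the integrand is nonnegative everywhere and exceeds one where the condition fails. Hence some list $i$ has good transplants of mass $z\ge1/(2m)$.

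By (3), its good pairs have $(\mu_i\otimes P_i)$-mass at least $z\pi_i/2$. Recall that $z\le|\mu_i|\le\pi_i$. Fubini's theorem gives a patient $\theta_0$ whose good kidneys form a set $V$ with $P_i(V)\ge z/2$. It also gives a kidney whose good patients form a set $U$ with $\mu_i(U)\ge z/2$. By Lemma 5, both sets have diameter at most $CL$. We claim that
$$z\le CL^d,\qquad z^2\le C\varepsilon L^{d-1},\qquad z^{d+2}\le C\varepsilon^dL.\tag{14}$$

The first inequality holds because $P$ has a bounded density. If $\pi_i<\varepsilon$, the other two follow from the first, together with $z\le\varepsilon$ and $L\le1$.

Suppose that $\pi_i\ge\varepsilon$, and use the score in case (ii). All kidneys in $V$ are acceptable to $\theta_0$. For any $h>0$, those with score at most $t(\theta_0)+h$ lie in a slab of thickness $h$. Lemma 1 and Markov's inequality bound the mass of the rest. Thus
$$z/2\le ChL^{d-1}+C_0\varepsilon/h,$$
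and optimizing over $h$ gives the second inequality. Next, every patient in $U$ has $a_i\ge\pi_i/2$. Applying (9) with $a=\pi_i/2$ gives
$$z/2\le CL\varepsilon^d\pi_i^{-d-1}\le CL\varepsilon^dz^{-d-1},$$
which is the third.

Substituting $z\ge1/(2m)$ in (14) bounds each term of $\Lambda$ by $CL$. This holds for every $L\in(0,1]$ with $L^2\ge10\Delta$, so $\Delta\ge c\Lambda^2$. □
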